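# Acceleration Obstacles of Convex Bodies: When Affine Safety Certificates Are Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot can avoid an obstacle by keeping its input in a half-space that excludes the acceleration obstacle (AO), the set of constant accelerations that cause a collision. Gao et al. recently constructed such affine certificates for planar disks and proved them sufficient under constant accelerations. This paper determines when they are also necessary. We consider double-integrator motion without speed limits and one translating convex obstacle, in any dimension $n\ge2$ and over any horizon. We compute the support function of the AO and prove that four properties are equivalent: the relative velocity is zero or points at the obstacle; the AO is convex; every collision-free acceleration has an affine certificate; and every bounded time-varying input with values in the AO collides. We then let the obstacle accelerate adversarially, with compact convex acceleration sets for both bodies. Suppose that the relative velocity is nonzero and points at the obstacle, or that the robot's acceleration set contains the obstacle's. Then a causal controller can guarantee positive clearance if and only if one constant input satisfies one affine certificate. In the first case we obtain a formula for the minimax collision time. For the infinite horizon, we also identify all pairs of acceleration sets for which the certificates are complete at every state, and we describe the AO exactly when it is not convex.

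## I. Introduction

A robot with bounded acceleration must decide, at every control update, which inputs keep it clear of moving obstacles. Velocity obstacles [1] answer this question when velocity can be changed at once. Acceleration obstacles [2], [3] answer it for second-order motion, by collecting the constant accelerations that lead to contact. For use in a quadratic program (QP), this set is usually excluded by a half-space.

Gao et al. [4] gave a geometric construction of such half-spaces for a disk in the plane. For approaching motion, they proved that the boundary branches are locally convex and that their tangents support the whole collision set [4, Thms. 2 and 3]. For bypassing motion, they found a supporting line through the origin and proved it tight [4, Thms. 4 and 5]. They list higher dimensions and general convex obstacles as future work.

These theorems are sufficient conditions, and their tightness concerns one half-plane at a time. They do not say what follows when no admissible input has a certificate. The collision might be unavoidable. It might also be avoidable by an uncertified acceleration, by a time-varying maneuver, or by feedback that reacts to the obstacle.

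This paper resolves that question for one translating convex obstacle in $\mathbb R^n$, $n\ge2$, under double-integrator dynamics without speed limits. The contributions are as follows.

1. **Global geometry.** We compute all supporting half-spaces of the collision set (Theorem 1). The set is convex exactly when the relative velocity is zero or points at the obstacle. Exactly in that case, the certificates cover all safe accelerations, and no time variation inside the set avoids collision (Theorem 2). In the other case we give the exact infinite-horizon boundary (Theorem 3).

2. **Completeness against maneuvering obstacles.** Assume compact convex acceleration sets. If the relative velocity is nonzero and points at the obstacle, or if the robot can match every obstacle acceleration, then affine certificates are necessary and sufficient for guaranteed positive clearance (Theorem 4). Constant inputs are then as good as any causal strategy. Theorem 5 determines, for the infinite horizon, the acceleration sets for which this holds at all states.

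3. **Sampled control and other dynamics.** The infinite-horizon certificates are recursively feasible for arbitrary sampling intervals (Theorem 6). Under a monotonicity condition, the finite-horizon convexity and completeness results extend to drag, velocity tracking, and jerk control (Theorem 7).

Section II discusses earlier work, and Section III sets up the model. Section IV treats the geometry, and Section V treats control against a maneuvering obstacle. Section VI works out two examples, and Section VII concludes. The appendices contain one computation for disks and the extension to other dynamics.

## II. Related Work

### A. Geometric Collision Avoidance

The velocity obstacle of a convex body is a convex cone [1], and reciprocal avoidance replaces its truncation by a half-plane [5]. Acceleration-velocity obstacles (AVO) account for a proportional velocity-tracking law [6]. Appendix B shows that the finite-horizon AVO of a convex body is convex in approaching motion.

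### B. Safety-Critical Control and Differential Games

Barrier functions based on braking distance give affine acceleration constraints [7]. Trende and Ögren [8] optimize the orientation of the underlying hyperplane and obtain recursive feasibility by retaining the previous orientation. Ramachandiran and Kalaimani [9] solve a related per-step problem exactly for planar polygons. Sah et al. [10] construct certificates for a bicycle model against maneuvering obstacles, as an inner approximation of the safe set. These works establish sufficient conditions for safety.

Exact conditions are expressed through inevitable collision states [11] or Hamilton–Jacobi–Isaacs equations [12], which are usually solved numerically. Hopf-type formulas treat linear games with a prescribed terminal time [13]. They do not settle collision avoidance, because a collision can be unavoidable although no single collision time can be enforced [14].

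The closest exact result known to us is Pshenichnyi's solution of the game with simple, that is, first-order, motion and a convex terminal set [15]. There, capture is decided by constant controls. Theorem 4 is a second-order counterpart of that result. With inertia, the set of colliding controls need not be convex, and the required geometry is supplied by Theorem 2.

### C. Acceleration-Obstacle Geometry

Gonon et al. [2] write the AO of a disk as a union of disks and enclose it by linear constraints. Stern and Shiller [3] parameterize the accelerations that graze the disk. Gao et al. [4] show that some of these candidates penetrate the disk, and give a test for each candidate.

We use two ideas from [4]: projection of the trajectory onto an obstacle normal, and the identity (7) below. For a planar disk in strict approach, convexity of the collision set is nearly implicit in [4, Thms. 1 and 3]. To our knowledge, the converse, the treatment of general convex bodies, and completeness for time-varying and adversarial inputs are new.

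## III. Problem Formulation

Standard facts about separation and support functions are taken from [16]. We write $h_W(\nu)=\sup_{y\in W}\nu^\top y$.

### A. Collision Model

The robot and the obstacle translate in $\mathbb R^n$, $n\ge2$. Their configuration-space obstacle $\mathcal{CO}$ is compact and convex, with nonempty interior. Let $p_0\notin\mathcal{CO}$ and $v$ be the initial relative position and velocity, and put $C=\mathcal{CO}-p_0$. Thus $0\notin C$.

The relative acceleration $a=u-a_O$ is the robot input minus the obstacle acceleration. Inputs are bounded and measurable. The relative displacement is
$$x(t)=tv+\int_0^t(t-r)\,a(r)\,dr, \tag{1}$$
and a collision occurs when $x(t)\in C$. For constant $a$, we write $x(t;a)=tv+\frac12t^2a$. Its first collision time is $\tau(a)\in(0,\infty]$. For a horizon $T\in(0,\infty]$, let $I_T=\{t\in\mathbb R:0<t\le T\}$.

**Definition 1 (Collision Set).**
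$$\mathcal{CC}_T=\{a\in\mathbb R^n: x(t;a)\in C\text{ for some }t\in I_T\}.$$

For a constant obstacle acceleration, the AO is $\mathcal{CC}_T+a_O$. The setting of [4] is $n=2$, $T=\infty$, and $C$ a disk.

At each instant, a general trajectory lies on a constant-acceleration trajectory:
$$x(t)=x(t;\bar a(t)),\qquad \bar a(t)=\frac2{t^2}\int_0^t(t-r)\,a(r)\,dr. \tag{2}$$
The weighted mean $\bar a$ is bounded and continuous for $t>0$. It lies in every closed convex set, and every open half-space, that contains the values of $a$.

### B. Line-of-Sight Cone and Shadow

**Definition 2.** The line-of-sight cone and the shadow of $C$ are
$$\mathcal K=\{\lambda c:\lambda\ge0,\ c\in C\},\qquad S=\{\lambda c:\lambda\ge1,\ c\in C\}.$$
The configuration is *approaching* if $v\in\mathcal K$ and *bypassing* otherwise. The shadow set $\mathcal{SC}_T$ is defined like $\mathcal{CC}_T$, with $S$ in place of $C$.

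Approaching configurations include tangent and zero velocities. Both $\mathcal K$ and $S$ are closed and convex, $0\notin S$, and $S+\mathcal K=S$.

**Lemma 1 (First Contact).** If a continuous path starts at $0$ and stays in $\mathcal K$ until it reaches $S$, then its first point in $S$ belongs to $C$.

*Proof.* The set $B=\{\lambda c:0\le\lambda\le1,\ c\in C\}$ is compact, and $\mathcal K=B\cup S$. The path lies in $B$ before it first reaches $S$, so its first point in $S$ belongs to $B\cap S$. A point of $B\cap S$ lies between two points of $C$ on a ray from $0$, and hence belongs to $C$. ∎

The next lemma adds the reciprocal time $s=1/t$ as a variable.

**Lemma 2 (Convex Lifting).** For every $v$, the set
$$\mathcal L=\{(a,s):s>0,\ x(1/s;a)\in S\}$$
is convex. Consequently, $\mathcal{SC}_T$ is convex, and for each $a$ the times $t>0$ with $x(t;a)\in S$ form an interval. If $T<\infty$, then $\mathcal{CC}_T$ and $\mathcal{SC}_T$ are closed.

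*Proof.* A pair $(a,s)$ with $s>0$ belongs to $\mathcal L$ exactly when
$$\tfrac12a+sv\in\sigma C\quad\text{for some }\sigma\ge s^2. \tag{3}$$
The conditions $\frac12a+sv\in\sigma C$ and $\sigma\ge s^2$ are convex in $(a,s,\sigma)$. Hence $\mathcal L$ is convex, and so are its projections and sections.

For bounded $a$, the times at which $x(t;a)\in S$ are bounded away from zero. Closedness for $T<\infty$ follows by taking a convergent subsequence of such times. ∎

### C. Affine Certificates

For a vector $\nu$, put
$$d(\nu)=-h_C(\nu),\qquad w(\nu)=-\nu^\top v.$$
For unit $\nu$, these are the signed distance to the supporting plane with outward normal $\nu$ and the closing speed toward that plane. Let $\mathcal N$ be the nonempty set of unit vectors with $d(\nu)>0$. We omit the argument $\nu$ when it is clear.

**Definition 3 (Certificate).** For $\nu\in\mathcal N$, let
$$H_T(\nu)=\{a:\ d+\nu^\top x(t;a)>0\text{ for all }t\in I_T\}.$$
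An acceleration is *certified* if it belongs to some $H_T(\nu)$.

Each $H_T(\nu)$ is a half-space disjoint from $\mathcal{SC}_T$. To describe it, define
$$b_T(\nu)=\sup_{t\in I_T}\frac{2(wt-d)}{t^2}. \tag{4}$$
Maximizing the quadratic $2(ws-ds^2)$ gives, for $\nu\in\mathcal N$,
$$b_T(\nu)=\begin{cases}
w^2/(2d),& w>0\text{ and }wT\ge2d,\\
2(wT-d)/T^2,& T<\infty\text{ and }wT<2d,\\
0,&T=\infty\text{ and }w\le0.
\end{cases} \tag{5}$$
In the first two cases, $H_T(\nu)=\{a:\nu^\top a>b_T(\nu)\}$. In the third, $H_T(\nu)=\{a:\nu^\top a\ge0\}$. By (2), a time-varying input with values in one $H_T(\nu)$ is also collision-free on $I_T$.

## IV. Collision-Set Geometry and Complete Certificates

We first find every supporting half-space of the collision set. We then decide when these half-spaces describe the set itself.

### A. Global Support

**Theorem 1 (All Supporting Half-Spaces).** For every $v$ and $T\in(0,\infty]$, both $\mathcal{CC}_T$ and $\mathcal{SC}_T$ have support function (4). Hence
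$$\overline{\operatorname{conv}}\,\mathcal{CC}_T=\overline{\mathcal{SC}_T}. \tag{6}$$
Every nonempty compact convex set $W$ disjoint from (6) is contained in a single $H_T(\nu)$ with $\nu\in\mathcal N$.

*Proof.* The elements of $\mathcal{CC}_T$ are the vectors $2(c-tv)/t^2$ with $c\in C$ and $t\in I_T$. Maximizing the projection onto $\nu$, first over $c$ and then over $t$, gives (4).

If $d\ge0$, then $h_S(\nu)=h_C(\nu)$, so the same computation applies to $\mathcal{SC}_T$. If $d<0$, both support functions are infinite, as $t\to0$ shows. Since $\mathcal{SC}_T$ is convex, (6) follows.

Strong separation gives $\nu$ with $\min_{a\in W}\nu^\top a>b_T(\nu)$. In particular, $d(\nu)\ge0$. Fix $\mu\in\mathcal N$. For $\varepsilon>0$, sublinearity of support functions gives
$$d(\nu+\varepsilon\mu)\ge\varepsilon d(\mu)>0,\qquad b_T(\nu+\varepsilon\mu)\le b_T(\nu)+\varepsilon b_T(\mu).$$
Since $b_T(\mu)$ is finite, the strict separation persists for small $\varepsilon$. Normalizing $\nu+\varepsilon\mu$ completes the proof. ∎

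**Remark 1.** For a disk and $T=\infty$, the value $w^2/(2d)$ is the offset of the tangent in [4, Thm. 3]. The case $d=0$, $w<0$ of (4) is the zero offset in [4, Thm. 4].

### B. Approaching Configurations

In approaching motion, a constant-acceleration trajectory cannot enter the shadow without touching the obstacle.

**Lemma 3.** Let $v\in\mathcal K$.

1. If $x(t;a)\in\mathcal K$, then $x(r;a)\in\mathcal K$ for $0\le r\le t$. Hence $\tau(a)$ is the first time at which $x(\cdot;a)$ reaches $S$, and $\mathcal{CC}_T=\mathcal{SC}_T$.
2. Suppose that $v\ne0$, and put $\tau_0=\tau(0)<\infty$. For every $\nu\in\mathcal N$ and $T\in[2\tau_0,\infty]$,
$$w(\nu)>0,\qquad \mathcal{CC}_T=\mathcal{CC}_{2\tau_0},\qquad H_T(\nu)=H_{2\tau_0}(\nu).$$

*Proof.* The first part follows from Lemma 1 and the identity
$$x(r;a)=\frac{r^2}{t^2}\,x(t;a)+\Big(r-\frac{r^2}{t}\Big)v. \tag{7}$$

For the second part, suppose that $a$ collides at a time $1/s>2\tau_0$. Then $\frac12a+sv=s^2c$ for some $c\in C$. Put $s'=1/\tau_0-s$, so that $s'>1/(2\tau_0)>s$. Since $\tau_0v\in C$,
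$$\tfrac12a+s'v=s^2c+(s'^2-s^2)\,\tau_0v\in s'^2C.$$
Thus $a$ also collides at time $1/s'<2\tau_0$. Finally, $\tau_0v\in C$ gives $w\tau_0\ge d>0$, so the first case of (5) applies whenever $T\ge2\tau_0$. ∎

We can now show that convexity, completeness of the certificates, and the failure of all time-varying maneuvers inside the collision set are the same property.

**Theorem 2 (Global Convexity and Inevitability).** For each $T\in(0,\infty]$, the following are equivalent.

- (i) $v\in\mathcal K$.
- (ii) $\mathcal{CC}_T$ is convex.
- (iii) $\mathbb R^n\setminus\mathcal{CC}_T=\bigcup_{\nu\in\mathcal N}H_T(\nu)$.
- (iv) Every bounded measurable input with values in $\mathcal{CC}_T$ causes a collision at some time in $I_T$.

When they hold, $1/\tau$ is concave on $\mathcal{CC}_T$.

*Proof.* **(i) implies (ii) and (iii).** Lemmas 2 and 3 give convexity of $\mathcal{CC}_T$. They also give $1/\tau(a)=\max\{s:(a,s)\in\mathcal L\}$, which is concave.

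For $T<\infty$, the set $\mathcal{CC}_T=\mathcal{SC}_T$ is closed, so Theorem 1 gives (iii). For $T=\infty$ and $v\neq0$, use the horizon $2\tau_0$. For $T=\infty$ and $v=0$, we have $\mathcal{CC}_\infty=\mathcal K\setminus\{0\}$. Theorem 1 then certifies every $a\notin\mathcal K$, and every $H_\infty(\nu)$ contains $0$.

**(i) implies (iv).** First let $T<\infty$. Since $\mathcal{CC}_T$ is closed and convex, the mean in (2) satisfies $\bar a(t)\in\mathcal{CC}_T$ for all $t\in I_T$. Put $\theta(t)=\tau(\bar a(t))$. Boundedness of $\bar a$ gives $t_{\min}\le\theta(t)\le T$ for some $t_{\min}>0$. The function $\theta$ need not be continuous, so we argue from both sides of
$$t_*=\inf\{t\in I_T:\theta(t)\le t\}.$$
This set contains $T$, and $t_*\ge t_{\min}$.

Choose $t_k\to t_*$ with $\theta(t_k)\le t_k$. Along a subsequence, $\theta(t_k)\to r_-\in[t_{\min},t_*]$. Next choose $t_k'\to t_*$ with $t_k'<t_*$. Then $\theta(t_k')>t_k'$, and along a subsequence $\theta(t_k')\to r_+\in[t_*,T]$. Continuity of $\bar a$ and closedness of $C$ give
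$$x(r_-;\bar a(t_*))\in C,\qquad x(r_+;\bar a(t_*))\in C.$$
By Lemma 2, the times at which $x(\cdot;\bar a(t_*))$ lies in $S$ form an interval. This interval contains $t_*$, so
$$x(t_*)=x(t_*;\bar a(t_*))\in S.$$

For $0<t<t_*$, we have $t<\theta(t)$ and $x(\theta(t);\bar a(t))\in C$. Lemma 3 therefore gives $x(t)=x(t;\bar a(t))\in\mathcal K$. The actual trajectory thus stays in $\mathcal K$ and reaches $S$ by time $t_*$. By Lemma 1, it meets $C$.

For $T=\infty$ and $v\ne0$, use the horizon $2\tau_0$. For $T=\infty$ and $v=0$, the input lies in $\mathcal K\setminus\{0\}$, so $x(t)\in\mathcal K$. For $\nu\in\mathcal N$ we have $\nu^\top a(r)<0$ for all $r$, and (1) gives $\nu^\top x(t)\to-\infty$. Since $\mathcal K\setminus S$ is bounded, the trajectory reaches $S$, and Lemma 1 applies.

**(iii) implies (ii).** Under (iii), $\mathcal{CC}_T$ is an intersection of half-spaces.

**(iv) implies (ii).** Suppose that $a=\lambda a_1+(1-\lambda)a_2\notin\mathcal{CC}_T$, with $a_1,a_2\in\mathcal{CC}_T$ and $0<\lambda<1$. The trajectory $x(\cdot;a)$ has positive distance from $C$ on $I_T$. This also holds for $T=\infty$, since the trajectory is constant or tends to infinity.

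Use an input of period $h$ that equals $a_1$ on the first and last $\lambda h/2$ of each period, and equals $a_2$ in between. Its difference from $a$ has zero integral over a period. By symmetry, it also has zero first moment. The two trajectories therefore have equal positions and velocities at all multiples of $h$, and their distance never exceeds $h^2\|a_1-a_2\|$. For small $h$, this input contradicts (iv).

**(ii) implies (i).** Suppose that $v\notin\mathcal K$ and that $\mathcal{CC}_T$ is convex. Choose $c\in\operatorname{int}C$ linearly independent of $v$.

Let $T<\infty$. Then $\mathcal{CC}_T=\mathcal{SC}_T$ by (6) and closedness. The segment from $c$ to $v$ meets $\partial\mathcal K$ at a point $y\ne0$. A supporting normal $\nu$ of $\mathcal K$ at $y$ satisfies $\nu^\top y=0$ and $\nu^\top c<0$, and hence $\nu^\top v>0$. Rescale $y$ so that $y\in S\setminus C$, and choose $a$ with $x(T;a)=y$. By (7), $\nu^\top x(r;a)>0$ for $0<r<T$, so these points lie outside $\mathcal K$. Thus $a\in\mathcal{SC}_T\setminus\mathcal{CC}_T$, a contradiction.

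Let $T=\infty$. Every $a\in\operatorname{int}\mathcal K$ belongs to $\mathcal{SC}_\infty$, because $x(t;a)=t^2(\frac12a+v/t)\in S$ for large $t$. A convex set and its closure have the same interior, so (6) gives $\varepsilon c\in\mathcal{CC}_\infty$ for every $\varepsilon>0$. However,
$$\|x(t;\varepsilon c)\|\ge t\operatorname{dist}(v,\mathbb Rc),$$
so the collision times are bounded independently of $\varepsilon$. Letting $\varepsilon\to0$ gives $tv\in C$ for some $t\ge0$, contrary to $v\notin\mathcal K$. ∎

### C. Bypassing Configurations

For $v\notin\mathcal K$, half-spaces miss some safe accelerations. The next theorem describes the collision set in each half-plane bounded by the line $\mathbb Rv$.

For a unit vector $e\perp v$, put
$$C_e=\{(\xi,\eta):\eta>0,\ \xi v+\eta e\in C\}.$$
When $C_e\ne\emptyset$ and $y>0$, let $F_-(y)$ and $F_+(y)$ be the infimum and supremum over $C_e$ of
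$$\varphi_y(\xi,\eta)=\frac{y\xi}{\eta}-\sqrt{\frac{2y}{\eta}}.$$

**Theorem 3 (Exact Bypassing Boundary).** Let $v\notin\mathcal K$ and $T=\infty$.

1. The acceleration $\alpha v$ collides exactly when $-v\in\mathcal K$ and $\alpha<0$. For $y>0$, the acceleration $\alpha v+ye$ collides exactly when $C_e\ne\emptyset$ and $F_-(y)\le\alpha\le F_+(y)$.
2. If $C_e\neq\emptyset$, then $F_+$ is finite and convex. The function $F_-$ is finite and convex if $-v\notin\mathcal K$, and equals $-\infty$ otherwise.
3. If $C_e\neq\emptyset$, put $\kappa=\sup_{C_e}\xi/\eta$. The accelerations $\alpha v+ye$ with $y>0$ and $F_+(y)<\alpha<\kappa y$ form a nonempty convex collision-free set. None of them lies in an open half-space disjoint from $\mathcal{CC}_\infty$.

*Proof.* The claim for $\alpha v$ follows from $x(t;\alpha v)=(t+\frac12\alpha t^2)v$.

For $y>0$, the trajectory has coordinates $(t+\frac12\alpha t^2,\frac12yt^2)$. It passes through $(\xi,\eta)$ exactly when $\alpha=\varphi_y(\xi,\eta)$. The colliding values of $\alpha$ thus form the interval $\varphi_y(C_e)$.

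If $-v\notin\mathcal K$, the line $\mathbb Rv$ misses $C$, so $C_e$ and this interval are compact. If $-v\in\mathcal K$, the closure of a nonempty $C_e$ meets $\eta=0$, and does so only at points with $\xi<0$. Then $\varphi_y\to-\infty$ uniformly as $\eta\to0$ in $C_e$. The supremum is attained, and the infimum is $-\infty$.

The function $F_+$ is a supremum of convex functions of $y$. Substituting $\sigma=y/\eta$ and $z=\sigma\xi$ gives
$$F_-(y)=\inf\{z-\sqrt{2\sigma}:\sigma>0,\ (z,y)\in\sigma C_e\}.$$
This is a partial minimization of a convex function over a convex set, so $F_-$ is convex.

Finally, $F_+(y)<\kappa y$ because the supremum defining $F_+$ is attained. The range of $\varphi_y$ on $\bigcup_{\lambda\ge1}\lambda C_e$ is an interval that contains $F_+(y)$ and has supremum $\kappa y$. The accelerations in part 3 therefore belong to $\mathcal{SC}_\infty$, and (6) completes the proof. ∎

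The same coordinates determine when the hidden candidates observed in [4] occur. A *nonsingular grazing candidate* is an acceleration whose trajectory, at a positive time, lies on the circle with zero normal velocity, at a point whose normal is not orthogonal to $v$. It is *hidden* if the trajectory also enters the open disk.

**Corollary 1 (Threshold for Hidden Candidates).** Let $C$ be a planar disk of radius $R$, and let $v\notin\mathcal K$. Let $X$ be the coordinate of its center along $v/\|v\|$, and let $Y$ be the distance of the center from $\mathbb Rv$. Hidden candidates exist if and only if
$$Y>R\quad\text{and}\quad X>\sqrt{\frac{2L^3}{Y-L}},\qquad\text{where }L=\sqrt{Y^2-R^2}.$$

The proof is in Appendix A.

## V. Control Synthesis Against Maneuvering Obstacles

Now let $u(t)\in\mathcal U$ and $a_O(t)\in\mathcal A$, where both sets are nonempty, compact, and convex. The robot's acceleration advantage in direction $\nu$ is
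$$\beta(\nu)=h_{\mathcal U}(\nu)-h_{\mathcal A}(\nu).$$

### A. The Exact Safe Set

A *strategy* maps obstacle inputs to robot inputs and is nonanticipative in the sense of [17]. That is, obstacle inputs that agree almost everywhere on $[0,t]$ produce robot inputs that agree almost everywhere on $[0,t]$. The robot may thus use the entire history, including the current obstacle acceleration.

**Definition 4 (Safe State).** The initial state is *$T$-safe* if there are a strategy and an $\varepsilon>0$ such that $\operatorname{dist}(x(t),C)\ge\varepsilon$ for all $t\in I_T$ and all obstacle inputs.

**Theorem 4 (Completeness of Affine Certificates).** Let $T\in(0,\infty]$, and assume that
$$v\in\mathcal K\setminus\{0\}\qquad\text{or}\qquad\mathcal A\subseteq\mathcal U. \tag{8}$$
The following are equivalent.

- (a) There are $u\in\mathcal U$ and $\nu\in\mathcal N$ with $u-\mathcal A\subseteq H_T(\nu)$.
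- (b) The state is $T$-safe.
- (c) $\mathcal U\not\subseteq\mathcal{CC}_T+\mathcal A$.

If (a) holds, the constant input $u$ guarantees positive clearance. If it fails, there is a Borel map $\psi:\mathcal U\to\mathcal A$ such that the response $a_O(t)=\psi(u(t))$ causes a collision in $I_T$ for every measurable robot input.

*Proof.* Suppose that (a) holds, and put $\beta_u=\nu^\top u-h_{\mathcal A}(\nu)$. Under the constant input $u$, every obstacle input gives
$$\operatorname{dist}(x(t),C)\ge d+\nu^\top x(t)\ge d-wt+\tfrac12\beta_ut^2.$$
The last polynomial is positive on $\{0\}\cup I_T$, so its infimum there is positive. This proves (b). Since $H_T(\nu)$ misses $\mathcal{CC}_T$, (c) also holds. Neither implication uses (8).

Next suppose that $\mathcal A\subseteq\mathcal U$ and $v\notin\mathcal K\setminus\{0\}$. There is a $\nu\in\mathcal N$ with $w\le0$. For $v=0$, any $\nu\in\mathcal N$ will do. For $v\notin\mathcal K$, strictly separate $v$ from $\mathcal K$ and perturb the normal into $\mathcal N$. Since $\beta(\nu)\ge0$, a maximizer of $\nu^\top u$ over $\mathcal U$ satisfies (a). All three statements then hold.

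It remains to treat $v\in\mathcal K\setminus\{0\}$. By Lemma 3, replacing $T$ by $\min\{T,2\tau_0\}$ leaves (a) and (c) unchanged. A collision within the shorter horizon is also one within the original horizon. We may therefore assume $T<\infty$, so that $\mathcal{CC}_T=\mathcal{SC}_T$ is closed and convex.

If (c) holds, some compact convex set $u-\mathcal A$ misses $\mathcal{CC}_T$. Theorem 1 then gives (a).

If (c) fails, the compact convex set $\mathcal A\cap(u-\mathcal{CC}_T)$ is nonempty for every $u\in\mathcal U$. Let $\psi(u)$ be its point of least norm. This map is Borel, because it is the pointwise limit, as $j\to\infty$, of the continuous maps
$$u\mapsto\arg\min_{a\in\mathcal A}\big(\|a\|^2+j\operatorname{dist}(u-a,\mathcal{CC}_T)^2\big).$$
For any robot input, $u(t)-\psi(u(t))$ is bounded and takes values in $\mathcal{CC}_T$. Theorem 2(iv) gives a collision by time $T$.

To show that (b) then fails, we use the standard device of a short delay. Fix a strategy, a point $a_0\in\mathcal A$, and $h>0$. Let $a_O(t)=a_0$ for $t<h$, and let $a_O(t)=\psi(u(t-h))$ afterward. Nonanticipation determines both inputs successively on intervals of length $h$.

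Put $M=\max_{a\in\mathcal A}\|a\|$ and
$$Z(t)=\int_0^t(t-r)\,\psi(u(r))\,dr,$$
with $Z(t)=0$ for $t<0$. The actual obstacle input contributes $Z(t-h)$ to the obstacle's displacement, plus a term of norm at most $MTh$. Also, $\|Z(t)-Z(t-h)\|\le MTh$ for $t\le T$. The actual trajectory is thus within $2MTh$ of the trajectory produced by the same robot input and the undelayed response. The latter collides. Since $h$ is arbitrary, no positive clearance is guaranteed. ∎

The theorem also gives the value of the corresponding pursuit-evasion game.

**Corollary 2 (Minimax Collision Time).** Let $v\in\mathcal K\setminus\{0\}$, and let $T^*$ be the supremum of the horizons for which the state is safe. Then
$$T^*=\sup_{u\in\mathcal U}\min_{a\in\mathcal A}\tau(u-a)
=\sup_{\nu\in\mathcal N}\frac{2d}{w+\sqrt{w^2-2\beta d}}, \tag{9}$$
where the quotient is read as $+\infty$ if $w^2<2\beta d$. The state is $\infty$-safe exactly when
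$$\beta(\nu)>\frac{w(\nu)^2}{2d(\nu)}\quad\text{for some }\nu\in\mathcal N. \tag{10}$$
If $\mathcal U$ is a polytope, the first supremum in (9) can be restricted to its vertices.

*Proof.* Closedness of the sets $\mathcal{CC}_T$, $T<\infty$, makes $\tau$ lower semicontinuous, so the minimum is attained. For finite $T$, condition (c) says that $\min_{a\in\mathcal A}\tau(u-a)>T$ for some $u$.

Condition (a) says that, for some $\nu$, the polynomial $d-wt+\frac12\beta t^2$ has no root in $I_T$. Since $w>0$, its first positive root is the quotient in (9). This proves (9) and (10).

Finally, $\mathcal{CC}_T+\mathcal A$ is convex. It contains a polytope exactly when it contains all of its vertices. ∎

By (3), the reciprocal of each finite inner minimum in (9) is the value of the convex program
$$\max\{s>0:\ \tfrac12(u-a)+sv\in\sigma C,\ \ \sigma\ge s^2,\ \ a\in\mathcal A\}.$$
For polytopic $\mathcal U$, the game is therefore solved by one convex program per vertex.

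**Remark 2.** Let $\mathcal A=\{0\}$ and $0\in\mathcal U$. Theorem 4 says that a state is an inevitable collision state exactly when $\mathcal U\subseteq\mathcal{CC}_\infty$. If $\mathcal U$ is a centered ball of radius $u_{\max}>0$, condition (a) with $T=\infty$ reads
$$d-\frac{\max\{w,0\}^2}{2u_{\max}}>0\quad\text{for some unit }\nu.$$
The left side is the hyperplane barrier of [8]. For one convex obstacle, this family of barriers thus captures every safe state.

### B. Sharpness

Without an assumption such as (8), a safe state can lack a certificate. The next theorem determines exactly when this happens for some obstacle.

**Theorem 5 (Complete Pairs of Acceleration Sets).** Fix $\mathcal U$ and $\mathcal A$, and let $T=\infty$. Conditions (a) and (b) are equivalent for every convex obstacle and every initial state if and only if
$$\mathcal A\subseteq\mathcal U\qquad\text{or}\qquad\mathcal U\subseteq\operatorname{int}\mathcal A.$$
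In the second case, no state is safe. For every other pair, the equivalence fails for some ball obstacle.

*Proof.* The first case is covered by Theorem 4.

Let $\mathcal U\subseteq\operatorname{int}\mathcal A$. For $c\in C$ and large $t$, the colliding acceleration $a_*=2(c-tv)/t^2$ is so small that $\mathcal U-a_*\subseteq\mathcal A$. The response $\psi(u)=u-a_*$ forces a collision at time $t$. The delay argument above shows that (b) fails, and hence so does (a).

Now suppose that neither inclusion holds. Then $\beta<0$ on a nonempty open subset of the unit sphere, and $\beta(\mu')\ge0$ for some unit vector $\mu'$. Since $n\ge2$, we can choose a unit vector $\mu\ne-\mu'$ with $\beta(\mu)<0$.

Let $C$ be the ball of radius $R$ centered at $-(R+1)\mu$. Then
$$\mathcal N=\{\nu:\|\nu\|=1,\ \nu^\top\mu>R/(R+1)\}.$$
For large $R$, we have $\beta<0$ throughout $\mathcal N$. Since $b_\infty\ge0$, condition (a) fails for every $v$.

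Choose $v$ along $\mu+\mu'$, so that $\mu^\top v=\mu'^\top v=V>0$. Let the robot hold an input that maximizes $\mu'^\top u$. If $M$ bounds the norms in $\mathcal U-\mathcal A$, then every obstacle input gives
$$\mu^\top x(t)\ge Vt-\tfrac12Mt^2,\qquad \mu'^\top x(t)\ge Vt.$$
Take $V\ge\max\{M,\ h_C(\mu')+1\}$. Since $h_C(\mu)=-1$, the first inequality gives clearance at least $1$ for $t\le1$. The second gives clearance at least $1$ for $t\ge1$. The state is therefore safe. ∎

In particular, the certificates are complete at all states whenever $\mathcal U$ and $\mathcal A$ are concentric balls.

### C. Sampled-Data Control

Consider $m$ convex obstacles with acceleration sets $\mathcal A_i$, and sampling instants that start at $0$ and increase to infinity. At each instant, the controller uses the current relative states to choose $u\in\mathcal U$ and $\nu_i\in\mathcal N_i$ with
$$\nu_i^\top u>h_{\mathcal A_i}(\nu_i)+b_\infty(\nu_i),\qquad i=1,\dots,m. \tag{11}$$
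Equality is allowed when $w_i\le0$. The input is held until the next instant. As in [8], feasibility is maintained by keeping the previous normals available.

**Theorem 6 (Recursive Feasibility).** If (11) is feasible initially, then it is feasible at every sampling instant and no collision occurs. This holds for all feasible choices of the controller and all obstacle inputs. For $m=1$ under (8), the constraint is initially feasible exactly when the state is $\infty$-safe.

*Proof.* Fix one obstacle and one sampling interval $[0,\Delta]$. Put $\delta(t)=d+\nu^\top x(t)$ and $\beta_u=\nu^\top u-h_{\mathcal A}(\nu)$. Condition (11) says that $P(t)=d-wt+\frac12\beta_ut^2$ is positive for all $t\ge0$.

Since $\ddot\delta\ge\beta_u$, we have $\delta\ge P>0$ and $\dot\delta\ge\dot P$ on $[0,\Delta]$. There is thus no collision in this interval. Moreover, for all $t\ge0$,
$$\delta(\Delta)+\dot\delta(\Delta)t+\tfrac12\beta_ut^2\ge P(\Delta+t)>0.$$
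The same input and normals therefore satisfy (11) at the next instant. Induction proves the first claim, and Theorem 4 proves the last. ∎

Given feasible normals and a feasible input, one may close each strict inequality by giving up half of that input's slack. For polytopic $\mathcal U$, tracking a nominal command is then a feasible QP. For one obstacle under (8), neither sampling nor ignorance of the current obstacle acceleration reduces the safe set.

## VI. Analytical Examples

### A. Head-On Approach to a Disk

Let the robot move at relative speed $V>0$ toward the center of a disk of radius $R$, at center distance $D\ge2R$. Let $\mathcal U$ and $\mathcal A$ be centered disks of radii $u_{\max}$ and $a_{\max}$. A normal in $\mathcal N$ at angle $\theta$ from $-v$ has
$$b_\infty=\frac{V^2\cos^2\theta}{2(D\cos\theta-R)}.$$
The minimum occurs at $\cos\theta=2R/D$. By (10), the state is $\infty$-safe exactly when
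$$u_{\max}-a_{\max}>2RV^2/D^2.$$

The anchor rule of [4, Sec. V] uses $\theta=(1-\gamma)\arccos(R/D)$ with a fixed $\gamma\in(0,1)$. For this angle,
$$b_\infty\ge\frac{V^2\cos\theta}{2D}\ge\frac{V^2\sin(\gamma\pi/2)}{2D}.$$
For a nonaccelerating obstacle, its hard constraint thus requires at least $D\sin(\gamma\pi/2)/(4R)$ times the acceleration that is actually needed. This factor is unbounded for each fixed $\gamma$.

### B. An Unavoidable Collision With No Enforceable Time

Let $C=[1,1.1]\times[-1,1]$, $v=(2,0)$, and $\mathcal A=\{0\}$, and let $\mathcal U$ be the unit disk. Every trajectory satisfies $x_1(t)\ge2t-t^2/2$ and $|x_2(t)|\le t^2/2$, so it collides by time $2-\sqrt2$. The normal $(-1,0)$ attains this value in (9).

The reachable positions at time $t$ form a disk of diameter $t^2$ centered at $(2t,0)$. Containment in $C$ would require both $t^2\le0.1$ and $2t\ge1$, which is impossible. No game with a prescribed terminal time detects this collision, whereas (9) gives its worst-case time exactly.

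## VII. Conclusion

For a translating convex obstacle, the acceleration obstacle is convex exactly in approaching motion. In that case, every safe acceleration has an affine certificate, and time-varying inputs inside the AO cannot escape. Under (8), these facts make affine certificates necessary and sufficient for guaranteed clearance from an adversarial obstacle.

The completeness results concern one obstacle, without rotation or speed limits. With several obstacles, Theorem 6 guarantees safety once the constraints are feasible, but we do not claim that it covers all safe states. The game for bypassing states also remains open when neither inclusion in Theorem 5 holds.

## Appendix A. Proof of Corollary 1

Use length coordinates $(\xi,\eta)$ along and across $v$. A trajectory along $\mathbb Rv$ can meet the disk only at $\xi<0$, with nonzero velocity parallel to $v$. It cannot be a nonsingular candidate. By reflection, it suffices to consider $\eta>0$ and to allow $Y$ to have either sign.

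At a contact with outward normal $\nu$ and time $t_c$, the function $d+\nu^\top x(t;a)$ has a double root. It therefore equals $w(t-t_c)^2/(2t_c)$. If $w>0$, the trajectory does not penetrate. Only contacts on the rear arc
$$\xi(\eta)=X+\sqrt{R^2-(\eta-Y)^2}$$
remain.

Put $z=\eta^{-1/2}$ and $q=\xi/\eta$. The trajectory with acceleration $(a_1,a_2)$, $a_2>0$, becomes the line
$$q=a_1/a_2+\|v\|\sqrt{2/a_2}\;z.$$
Every line of positive slope arises in this way. The rear arc becomes a graph $q(z)$, with the image of the disk below it, and
$$\frac{dq}{dz}=2z(\xi-\eta\xi'),\qquad \frac{d^2q}{dz^2}=2E,\qquad E=\xi-\eta\xi'+2\eta^2\xi''.$$

If $E\le0$ throughout, the graph is concave and no tangent line enters the image of the open disk. If $E>0$ somewhere, then $\xi''<0$ shows that the tangent there has positive slope. That tangent passes strictly below the graph nearby, and so gives a hidden candidate. Hidden candidates thus exist exactly when $\sup E>0$.

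With $\zeta=(\eta-Y)/R$, differentiation gives
$$E'(\eta)=3\eta\xi''+2\eta^2\xi'''=-\frac{3\eta\,(R\zeta^2+2Y\zeta+R)}{R^2(1-\zeta^2)^{5/2}}.$$

If $-R<Y\le R$, then $E$ decreases from $E(0^+)=\xi(0)$. This value is negative because the motion is bypassing, so there are no hidden candidates.

If $Y>R$, then $E$ has its maximum at $\zeta=(L-Y)/R$, that is, at $\eta=L$. Put $k=\sqrt{2L(Y-L)}$. At this point,
$$\xi=X+k,\qquad \eta\xi'=k/2,\qquad 2\eta^2\xi''=-L(Y+L)/k.$$
Hence $\max E=X-2L^2/k$, which gives the stated threshold. ∎

## Appendix B. Other Linear Dynamics

Let $T<\infty$, and replace (1) by
$$x(t)=f(t)+\int_0^tG(t-r)\,a(r)\,dr.$$
Here $f\in C^1([0,T];\mathbb R^n)$ and $f(0)=0$. The scalar kernel $G$ is continuous on $[0,T]$ and positive on $(0,T]$. Put $g(t)=\int_0^tG$, and define all sets as before using $x(t;a)=f(t)+g(t)a$.

**Theorem 7.** Suppose that
$$\frac{\dot f(r)}{G(r)}-\frac{\dot f(t)}{G(t)}\in\mathcal K\qquad\text{whenever }0<r\le t\le T. \tag{12}$$
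Then statements (ii)–(iv) of Theorem 2 hold, and so does the conclusion of Theorem 4. The certificate offsets are
$$b_T(\nu)=\max_{t\in I_T}\frac{-d(\nu)-\nu^\top f(t)}{g(t)},\qquad\nu\in\mathcal N.$$

*Proof.* Call a map $\mathcal K$-concave if its composition with every linear functional that is nonnegative on $\mathcal K$ is concave. By (12), $F=f\circ g^{-1}$ is $\mathcal K$-concave, and $F(0)=0$. The perspective $\Phi(\sigma)=\sigma F(1/\sigma)$ is then also $\mathcal K$-concave.

With $\sigma=1/g(t)$, the condition $x(t;a)\in S$ reads $a+\Phi(\sigma)\in\sigma S$. If two pairs $(a,\sigma)$ satisfy it, then a convex combination $(\hat a,\hat\sigma)$ satisfies
$$\hat a+\Phi(\hat\sigma)\in\hat\sigma S+\mathcal K=\hat\sigma S.$$
This gives the conclusions of Lemma 2. The identity (7) is replaced by
$$x(r;a)=\frac{g(r)}{g(t)}\,x(t;a)+\Big[F(g(r))-\frac{g(r)}{g(t)}F(g(t))\Big].$$
The bracket lies in $\mathcal K$, which gives the first part of Lemma 3. The mean in (2) is replaced by $g(t)^{-1}\int_0^tG(t-r)a(r)\,dr$, which has the same properties.

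The proof of Theorem 1 applies with the stated offsets. The finite-horizon approaching parts of the proofs of Theorems 2 and 4 use only these facts and two estimates. The clearance bound becomes $d+\nu^\top f(t)+g(t)\beta_u$, which is continuous and positive on $[0,T]$. The delay error is at most $M(T\omega(h)+2h\max G)$, where $\omega$ is the modulus of continuity of $G$. This error tends to zero with $h$. ∎

Condition (12) holds in the following cases.

- **Simple motion.** Here $G=1$ and $f=0$, which is the setting of [15].
- **Linear drag and AVO.** For $\ddot x=-k\dot x+a$ with $k>0$, we have $\dot f/G=kv/(e^{kt}-1)$. The condition holds when $v\in\mathcal K$. The AVO model $\ddot x=k(a-\dot x)$ differs only by a scaling of the input.
- **Jerk control.** Here $G=t^2/2$ and $f=tv+\frac12t^2a_0$, where $a_0$ is the initial relative acceleration. The derivative of $\dot f/G$ is $-4f(t)/t^4$. The condition holds exactly when the zero-jerk trajectory stays in $\mathcal K$ on $[0,T]$.

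## References

[1] P. Fiorini and Z. Shiller, "Motion planning in dynamic environments using velocity obstacles," *Int. J. Robot. Res.*, vol. 17, no. 7, 1998.

[2] D. J. Gonon, D. Paez-Granados, and A. Billard, "Robots' motion planning in human crowds by acceleration obstacles," *IEEE Robot. Autom. Lett.*, vol. 7, no. 4, 2022.

[3] A. Stern and Z. Shiller, "Robot navigation in dynamic environments using acceleration obstacles," arXiv:2504.13637, 2025.

[4] X. Gao, Y. Pang, B.-K. Zhu, R. Chen, L. Meng, J. Wang, and M. Q.-H. Meng, "Geometric acceleration obstacles: Physical boundary structure and affine safety certificates," arXiv:2611.34586, 2026.

[5] J. van den Berg, S. J. Guy, M. Lin, and D. Manocha, "Reciprocal $n$-body collision avoidance," in *Robotics Research*. Springer, 2011.

[6] J. van den Berg, J. Snape, S. J. Guy, and D. Manocha, "Reciprocal collision avoidance with acceleration-velocity obstacles," in *Proc. IEEE ICRA*, 2011.

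[7] L. Wang, A. D. Ames, and M. Egerstedt, "Safety barrier certificates for collisions-free multirobot systems," *IEEE Trans. Robot.*, vol. 33, no. 3, 2017.

[8] M. Trende and P. Ögren, "Least restrictive hyperplane control barrier functions," arXiv:2510.18643, 2025.

[9] A. Ramachandiran and R. K. Kalaimani, "Control-aware separating hyperplanes for control barrier functions in planar navigation," arXiv:2611.23867, 2026.

[10] C. K. Sah, B. Banday, and J. Keshavan, "Adversarially robust geometric safety certificates for nonholonomic robots against maneuvering obstacles," arXiv:2609.37126, 2026.

[11] T. Fraichard and H. Asama, "Inevitable collision states: A step towards safer robots?" *Adv. Robot.*, vol. 18, no. 10, 2004.

[12] I. M. Mitchell, A. M. Bayen, and C. J. Tomlin, "A time-dependent Hamilton–Jacobi formulation of reachable sets for continuous dynamic games," *IEEE Trans. Autom. Control*, vol. 50, no. 7, 2005.

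[13] M. R. Kirchner, R. Mar, G. Hewer, J. Darbon, S. Osher, and Y. T. Chow, "Time-optimal collaborative guidance using the generalized Hopf formula," arXiv:1709.06590, 2017.

[14] I. M. Mitchell, "Comparing forward and backward reachability as tools for safety analysis," in *Proc. HSCC*, 2007.

[15] B. N. Pshenichnyi and V. V. Ostapenko, *Differential Games* (in Russian). Kiev: Naukova Dumka, 1992.

[16] R. T. Rockafellar, *Convex Analysis*. Princeton Univ. Press, 1970.

[17] R. J. Elliott and N. J. Kalton, "The existence of value in differential games," *Mem. Amer. Math. Soc.*, no. 126, 1972.
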